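# The Optimal Growth Rate of Kernel Ambiguity Sets in Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball of distributions in the kernel maximum mean discrepancy (MMD) can be carried through a dynamics model by multiplying its radius by an operator norm at each step. How slowly can the radius grow when the kernel is chosen as well as possible? This paper answers the question for smooth invertible dynamics in dimension $d$. The optimal exponent is the supremum of $\frac12(d\lambda_1-\sum_i\lambda_i)$ over the ergodic measures other than sinks, where $\lambda_1\ge\dots\ge\lambda_d$ are the Lyapunov exponents. In a nondegenerate family of models, any kernel, even one learned from data, can beat this exponent only on a null set of parameters. Sobolev-type kernels come arbitrarily close to it. For systems with small noise, we determine the exact trade-off between the growth rate and the sampling radius. As a consequence, the $n^{-1/2}$ sampling rate of the MMD gives no longer a horizon than Wasserstein balls for volume-preserving systems, and a strictly shorter one for dissipative chaotic systems.

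## 1 Introduction

This paper asks how far into the future a kernel ambiguity set remains informative.

**Problem 1.1 (Best kernel for multistep propagation).** *Given a nonlinear system known up to a parameter, find the smallest exponential rate at which MMD balls grow under its dynamics, over all kernels.*

MMD balls are attractive in distributionally robust optimization [26] because $n$ samples determine a distribution to within radius $n^{-1/2}$ in every dimension. Wasserstein balls need radius about $n^{-1/d}$ [8]. Zhu [25] introduced a recursion that transports MMD balls through Koopman and conditional mean embedding models. That work argued that the MMD is the natural geometry for such models, and suggested that feedback could limit the growth of the resulting tube. Its radius is multiplied by an operator norm at each step, so the usable horizon depends on how small a good kernel can make this norm.

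At first sight there is no obstruction.

**Example 1.2.** Let $f$ be a known map, $k$ a bounded kernel and $\delta>0$. Following Rota's renorming [23], put
$$k^f(x,y)=\sum_{t\ge0}e^{-2\delta t}\,k(f^tx,f^ty).$$
One step of $f$ increases the MMD of $k^f$ by a factor of at most $e^\delta$, however chaotic $f$ is.

We show that this depends on knowing $f$ exactly. It resembles superefficiency in statistics, which is possible at any given parameter but only on a null set [18]. The contributions are as follows.

**1.** We solve Problem 1.1 (Theorem 3.1). The optimal exponent is
$$\Gamma(f)=\tfrac12\sup\Big\{d\lambda_1(\mu)-\sum_i\lambda_i(\mu)\ :\ \mu\text{ ergodic},\ \lambda_1(\mu)\ge0\Big\}.$$
The lower bound holds for every continuous kernel that separates points. It requires neither smoothness nor translation invariance of the kernel, and no hyperbolicity of the dynamics.

**2.** For noise of size $\varepsilon\to0$, we find the optimal exponent when the sampling radius may be inflated to $\varepsilon^{-\theta}n^{-1/2}$ (Theorem 3.3). This covers discretized Langevin dynamics.

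**3.** We compare kernel and Wasserstein horizons, and characterize the dissipative closed loops for which exponential growth can be avoided. We also show that the obstruction is specific to Hilbert norms (Section 4).

All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Families of dynamics models

We consider
$$X_{t+1}=f_u(X_t)+\varepsilon Z_t,\qquad u\in U,\tag{1}$$
where $U\subset\mathbb R^m$ is open. The transition operator of (1) is denoted by $P_{u,\varepsilon}$.

**Assumption 1.** Each $f_u$ is a diffeomorphism of $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, and $f_u(x)$ is $C^\infty$ in $(u,x)$. The state space $\mathbb X\subset\mathbb T^d$ is compact and nonempty, and all the sets $f_u(\mathbb X)$ lie in one compact subset of its interior. The $Z_t$ are i.i.d. with a Schwartz density. If $\mathbb X\ne\mathbb T^d$, this density has compact support and $\varepsilon$ is small enough that (1) stays in $\mathbb X$.

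The case $\mathbb X=\mathbb T^d$ with Gaussian noise is allowed. So is a sampled smooth flow in $\mathbb R^d$ with a bounded trapping region, after rescaling and cutting off the vector field.

For a word $w=(u_1,\dots,u_T)$ of length $|w|=T$, write $f_w=f_{u_T}\circ\dots\circ f_{u_1}$. A diffeomorphism $F$ acts on states and covectors by
$$\hat F(x,\xi)=\big(F(x),DF(x)^{-\top}\xi\big).$$

**Assumption 2 (Rank condition).** For each $u\in U$ there is $N$ such that, for all $x\in\mathbb X$ and $\xi\ne0$, the map $U^N\ni w\mapsto\hat f_w(x,\xi)$ has rank $2d$ at $(u,\dots,u)$.

This says that the parameter affects both the state and its linearization. It holds with $N=1$ if the variations of $(f_u(x),Df_u(x))$ span all pairs of a vector and a symmetric matrix. Every map therefore belongs to such a family: add small vector-valued trigonometric polynomials of degree one. Example 1.2 shows that some nondegeneracy condition is necessary.

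### 2.2 Lyapunov exponents

For an ergodic invariant probability measure $\mu$ of $f$ on $\mathbb X$, the limits
$$\lambda_1(\mu)=\lim_T\tfrac1T\log\|Df^T(x)\|,\qquad\lambda_\Sigma(\mu)=\lim_T\tfrac1T\log|\det Df^T(x)|$$
exist and are constant for $\mu$-almost every $x$. They are the largest exponent and the sum of all exponents. If $\lambda_1(\mu)<0$, then $\mu$ is carried by an exponentially attracting periodic orbit, called a *sink* [16, Supplement]. For $s>0$ define
$$\Gamma_s(f)=\max\Big\{0,\ \sup_{\mu\text{ ergodic},\ \lambda_1(\mu)\ge0}\big(s\lambda_1(\mu)-\tfrac12\lambda_\Sigma(\mu)\big)\Big\},\qquad\Gamma=\Gamma_{d/2}.$$
The exponents are bounded, so $\Gamma_s$ is continuous in $s$.

### 2.3 Maximum mean discrepancy and amplification

A *kernel* is a continuous, real, positive semidefinite function $k$ on $\mathbb X\times\mathbb X$ whose feature map $\Phi(x)=k(x,\cdot)\in\mathbb H$ is injective. Set
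$$\operatorname{MMD}_k(p,q)=\Big\|\int\Phi\,d(p-q)\Big\|_{\mathbb H}.$$
The *amplification factor* $E_k(P)\in[0,\infty]$ of a transition operator $P$ is the least constant such that
$$\operatorname{MMD}_k(pP,qP)\le E_k(P)\operatorname{MMD}_k(p,q)$$
for all probability measures $p,q$ on $\mathbb X$. It is submultiplicative. For a map $f$ we write $E_k(f)$, and define the *growth rate*
$$\Lambda(k,f)=\inf\big\{\gamma\ge0:\ \sup_Te^{-\gamma T}E_k(f^T)<\infty\big\},\qquad\inf\emptyset=\infty.$$

**Remark 2.1.** The recursion of [25] multiplies the radius by at least $\|\hat{\mathcal P}\|+\|\hat{\mathcal P}-\mathcal P\|$ per step. There $\hat{\mathcal P}$ is the learned operator and $\mathcal P$ is a regularized population operator. For the tube to describe the actual system, one takes $\mathcal P$ to be the exact embedded transition operator. The multiplier is then at least $E_k$, whatever estimator is used.

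## 3 Growth of MMD ambiguity sets under nonlinear dynamics

### 3.1 The optimal exponent

Assumptions 1 and 2 are in force throughout. We begin with $\varepsilon=0$.

**Theorem 3.1 (Optimal growth rate).**

*(i) For every kernel $k$,*
$$\Lambda(k,f_u)\ge\Gamma(f_u)\quad\text{for Lebesgue-almost every }u\in U.$$

*(ii) For every $u_0\in U$ and $\gamma>\Gamma(f_{u_0})$, there are a characteristic kernel $k$, a constant $C$ and a neighbourhood $U_0$ of $u_0$ such that*
$$E_k(f_w)\le Ce^{\gamma|w|}\quad\text{for all words }w\text{ in }U_0.$$

If $\mathbb X=\mathbb T^d$ and there are no sinks, the kernel in (ii) is the periodic Matérn kernel of the Sobolev space $H^s$, with $s$ slightly above $d/2$. In general it needs extra smoothness near finitely many sinks.

The main work is in (i). We first show that the feature map of a kernel with finite amplification on a set of positive measure cannot be smooth near a non-sink ergodic measure. Its roughest part defines a measure on positions and frequency directions. Parameter uncertainty forces this measure to have a bounded density that is bounded below on an open set. Transporting the density along a typical orbit produces the factor $\|Df^T\|^{d/2}|\det Df^T|^{-1/2}$.

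Learning the kernel does not avoid the bound.

**Corollary 3.2 (Learned kernels).** *Let the data $\mathcal D$ have law $Q_u$, with a jointly measurable density with respect to a fixed $\sigma$-finite measure. Let $k_{\mathcal D}$ be any measurably chosen kernel. Then for almost every $u$,*
$$\Lambda(k_{\mathcal D},f_u)\ge\Gamma(f_u)\qquad Q_u\text{-almost surely}.$$

This applies to any finite number of transitions observed with Gaussian measurement error. When $\Gamma(f_u)>0$, every valid one-step multiplier is thus at least $e^{\Gamma(f_u)}$, at every sample size.

### 3.2 Noise and the sampling radius

Noise damps frequencies above $1/\varepsilon$. This permits rougher kernels, at the price of a larger sampling radius $(\sup_xk(x,x)/n)^{1/2}$.

Fix a sequence $\varepsilon_j\downarrow0$. A sequence of kernels $\mathbf k=(k_j)_{j\ge1}$ has *cost* $\theta$ if
$$\operatorname{MMD}_{k_j}\ge\operatorname{MMD}_{k_0}\ \text{ for some fixed kernel }k_0,\qquad\sup_xk_j(x,x)=O(\varepsilon_j^{-2\theta}).$$
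The first condition fixes the scale: the balls must continue to control a fixed class of losses. Define
$$\Lambda(\mathbf k,u)=\inf\Big\{\gamma\ge0:\ \limsup_j\,\sup_Te^{-\gamma T}E_{k_j}(P_{u,\varepsilon_j}^T)<\infty\Big\}.$$

**Theorem 3.3 (Optimal trade-off).** *Let $0\le\theta<d/2$.*

*(i) Every sequence of cost $\theta$ satisfies $\Lambda(\mathbf k,u)\ge\Gamma_{d/2-\theta}(f_u)$ for almost every $u$.*

*(ii) For every $u_0$ and $\gamma>\Gamma_{d/2-\theta}(f_{u_0})$, some sequence of characteristic kernels of cost $\theta$ satisfies $\Lambda(\mathbf k,u)\le\gamma$ for all $u$ near $u_0$.*

## 4 Consequences and examples

For a given kernel or sequence of kernels, the lower bounds below hold outside a null set of parameters.

### 4.1 Comparison with Wasserstein balls

Let $d\ge2$ and $\lambda_{\max}=\sup_\mu\lambda_1(\mu)>0$. A $W_1$ ball built from $n$ initial samples can be given radius $n^{-1/d+o(1)}$ [8]. Its radius grows by at most the Lipschitz constant of $f^T$, which is at most $e^{(\lambda_{\max}+o(1))T}$.

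For a kernel with $E_k(f)<\infty$ and a map with $\Gamma(f)>0$, Theorem 3.1 and submultiplicativity give $E_k(f^T)\ge e^{\Gamma(f)T}$ for all $T$. To leading order, the two propagated radii therefore stay small until
$$T_{\mathrm W}=\frac{\log n}{d\lambda_{\max}},\qquad T_{\mathrm{MMD}}\le\frac{\log n}{2\Gamma(f)}.$$

If $f$ preserves volume, then $2\Gamma=d\lambda_{\max}$. The dimension disappears from the sampling exponent and returns, with the same effect, in the growth exponent. If $|\det Df|<1$ on $\mathbb X$, then $2\Gamma>d\lambda_{\max}$, and every kernel has the shorter horizon.

For example, the origin of the classical Lorenz system has unstable eigenvalue about $11.83$, and the divergence is $-41/3$. Hence $\Gamma>24.5$ per unit time.

### 4.2 Feedback

Let $f_u$ be a closed loop with uncertain plant parameter $u$.

**Corollary 4.1.** *If $|\det Df_u|<1$ on $\mathbb X$, then $\Gamma(f_u)=0$ if and only if $\sup_{\mathbb X}\|Df_u^T\|<1$ for some $T$.*

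On a convex region, a dissipative closed loop thus has optimal exponent zero only if it contracts to a single equilibrium. Stabilizing a limit cycle of a flow is not enough. There $\lambda_1=0$ and $\lambda_\Sigma<0$, so stronger attraction to the cycle makes kernel balls grow faster.

### 4.3 Langevin dynamics

The Euler–Maruyama scheme on $\mathbb T^d$ with a small fixed step $h$ is (1) with $f_u=\mathrm{id}-h\nabla V_u$ and $\varepsilon=\sqrt{2h/\beta}$. Assumption 2 holds if $V_u$ ranges over small perturbations of a potential by trigonometric polynomials of degree two.

Suppose $V_u$ has a critical point whose Hessian has a negative eigenvalue and nonnegative trace. There $\lambda_1>0$, and $\lambda_\Sigma\le0$ by the arithmetic-geometric mean inequality. Hence $\Gamma_s>0$ for every $s>0$.

By Theorem 3.3, as $\beta_j\to\infty$, no sequence of cost $\theta<d/2$ has amplification factors bounded uniformly in $T$ and $j$. In particular, a non-expansive recursion needs $\sup_x k_j(x,x)\ge\beta_j^{d/2-o(1)}$ along a subsequence. Its sampling radius is small only for at least that many samples.

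### 4.4 Beyond Hilbert norms

The obstruction disappears for a supremum of MMDs.

**Proposition 4.2.** *Let $U_0\subset U$ be a closed ball, let $k$ have a Lipschitz feature map, and let $\delta>0$. Define*
$$\mathsf d(p,q)=\sup_we^{-\delta|w|}\operatorname{MMD}_k\big((f_w)_\#p,(f_w)_\#q\big),$$
*where $w$ ranges over all words in $U_0$, including the empty word. Then every $f_u$ with $u\in U_0$ increases $\mathsf d$ by a factor of at most $e^\delta$. Moreover, the empirical measure of $n$ independent samples satisfies $\mathbb E\,\mathsf d(\hat p_n,p)\le Cn^{-1/2}$, uniformly in $p$.*

### 4.5 Further related works

Koopman operators are bounded on Sobolev kernel spaces [17], and linear stochastic systems can act boundedly on Gaussian ones [21]. General boundedness criteria are given in [5]. Ishikawa [14] showed, under a condition on jets, that boundedness on a space of smooth functions excludes unstable periodic points. Lemma B.2 is an obstruction of the same kind. These works do not optimize the growth rate over kernels.

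Multistep error bounds for a chosen kernel appear in [6, 13, 25], and [15] derives statistical guarantees from MMD relaxation. Wasserstein propagation is developed in [1].

Lyapunov-exponent bounds for essential spectral radii on specified spaces are classical [2, 10], and our upper bounds use that method. Butterley and Smania [4] prove lower bounds over classes of Banach spaces that contain discontinuous functions. Our lower bounds concern all kernel spaces and come from parameter uncertainty. They use the microlocal defect measures of Gérard and Tartar [9, 24], with slowly varying weights in the manner of Patterson [20]. The quantity $d\lambda_1-\lambda_\Sigma$ is familiar from projective Jacobians in random dynamics [3].

## 5 Discussion and future works

Optimizing the kernel lowers the growth rate of ambiguity balls to $\Gamma$ and no further. This is a statement about whole balls. The error of a particular forecast can be much smaller, and bounds such as those of [13] are not contradicted.

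We have not treated noninvertible maps, finite smoothness, or the best constants at a fixed noise level. Proposition 4.2 suggests using intersections of kernel balls for robust control. Whether they can be optimized over efficiently remains open.

## Appendix A. Standard tools

Write $\|\cdot\|_t$ for the norm of $H^t(\mathbb T^d)$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\mathcal K_Fg=g\circ F$. Functions and distributions may take values in a separable complex Hilbert space. Sobolev estimates for scalar functions extend to this case by summing over coordinates. Cutoff functions are smooth with values in $[0,1]$.

**(T1) Pseudodifferential calculus** [12, §18.1]. Let $S^t$ be the class of symbols with $|\partial_x^{\beta'}\partial_\xi^\beta a|\le C_{\beta\beta'}\langle\xi\rangle^{t-|\beta|}$, and let
$$\operatorname{Op}(a)g(x)=\sum_{\xi\in\mathbb Z^d}a(x,\xi)\hat g(\xi)e^{i\xi\cdot x}.$$
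An operator has *order* $t$ if it is bounded from $H^{r+t}$ to $H^r$ for all $r$. For $a\in S^t$ and $b\in S^{t'}$:

- $\operatorname{Op}(a)$ has order $t$.
- $\operatorname{Op}(a)\operatorname{Op}(b)-\operatorname{Op}(ab)$ has order $t+t'-1$.
- $\operatorname{Op}(a)^*-\operatorname{Op}(\bar a)$ and $\operatorname{Op}(a)\mathcal K_F-\mathcal K_F\operatorname{Op}(a\circ\hat F^{-1})$ have order $t-1$.

Each operator bound is controlled by finitely many symbol seminorms.

**(T2) Local Poincaré inequality.** Let $\Omega$ be open, with a smooth, compactly supported probability density $\pi_i$ chosen in each component. For $\chi\in C_c^\infty(\Omega)$ and $t\in\mathbb R$, there is $\tilde\chi\in C_c^\infty(\Omega)$ such that
$$\|\chi g\|_t\le C\|\tilde\chi\nabla g\|_{t-1}\quad\text{whenever }g(\pi_i)=0\text{ for all }i.$$
This follows by duality from Bogovskiĭ's solution of the divergence equation [7], applied along finite chains of balls.

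**(T3) Semi-uniform ergodic theorem** [19, Appendix A]. Let $f$ be a continuous self-map of a compact metric space. Let $\phi_T$ be upper semicontinuous functions with values in $[-\infty,\infty)$ and $\phi_{T+T'}\le\phi_T+\phi_{T'}\circ f^T$. Then
$$\lim_T\tfrac1T\sup\phi_T=\sup_{\mu\text{ ergodic}}\,\inf_T\tfrac1T\int\phi_T\,d\mu.$$

**(T4) Hennion's theorem** [11]. Let $\mathcal K$ be bounded on a Banach space whose unit ball is totally bounded for a weaker norm $|\cdot|$. If $\|\mathcal K^Tg\|\le C\varrho^T\|g\|+C_T|g|$ for all large $T$, then the essential spectral radius of $\mathcal K$ is at most $\varrho$.

## Appendix B. Derivation of the lower bounds

### B.1 Set-up

For an integer $L\ge1$, define
$$G_L=\{u:E_k(f_u)\le L\}\qquad\text{or}\qquad G_L=\{u:E_{k_j}(P_{u,\varepsilon_j})\le L\text{ for all }j\ge L\},$$
for Theorem 3.1 and Theorem 3.3 respectively. These sets are closed in $U$, because the kernels are continuous. Almost every parameter with a finite growth rate is a Lebesgue density point of some $G=G_L$.

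Fix such a parameter $u_0$, put $f=f_{u_0}$, and let $\gamma$ exceed its growth rate. Let $C_\gamma e^{\gamma T}$ bound its $T$-step amplification factors for all $T$ (and all large $j$). The *admissible pairs* $(F,A)$ are
$$(f_w,L^{|w|})\ \text{ for words }w\text{ in }G,\qquad(f^T,C_\gamma e^{\gamma T})\ \text{ for }T\ge1.$$

Fix an ergodic $\mu$ with $\lambda_1\ge0$, and let $K=\operatorname{supp}\mu$. Then $f(K)=K\subset\operatorname{int}\mathbb X$. We must prove $\gamma\ge s\lambda_1-\frac12\lambda_\Sigma$, with $s=d/2$ or $s=d/2-\theta$.

Let $N$ be given by Assumption 2 at $u_0$, and put $M=2N$. Although $G$ may have empty interior, a Steinhaus-type argument gives exact local controllability with parameters in $G$.

**Lemma B.1.** *For every $\tau>0$ there is $\rho>0$ with the following property. If $z\in\mathbb X\times\mathbb S^{d-1}$ and $|z'-\hat f^M(z)|<\rho$, then $\hat f_w(z)=z'$ for some $w\in(G\cap B(u_0,\tau))^M$.*

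*Proof.* The point $\bar w=(u_0,\dots,u_0)$ is a density point of $G^N$. On $U^N$ consider
$$\Theta(w)=\hat f_w(z),\qquad\Theta'(w)=\hat f_w^{-1}(z').$$
For small $\rho$, the points $\Theta(\bar w)$ and $\Theta'(\bar w)$ lie over $\mathbb X$ and are within $C\rho$ of each other. Both maps are submersions at $\bar w$; for the second, differentiate $\hat f_w(\Theta'(w))=z'$. By compactness, all bounds are uniform in $z,z'$.

Append to $\Theta$ the orthogonal projection of $w-\bar w$ onto $\ker D\Theta(\bar w)$. This gives a chart near $\bar w$ with uniform bi-Lipschitz constants. If a point of $B(\Theta(\bar w),r)$ is not in $\Theta(G^N\cap\bar B(\bar w,Cr))$, then the fibre disc of radius $r$ above it misses $G^N$. By Fubini's theorem, such points occupy a fraction at most
$$Cr^{-mN}\,\big|\bar B(\bar w,Cr)\setminus G^N\big|$$
of the ball. This tends to zero with $r$, and the same holds for $\Theta'$.

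Fix $r$ so that both fractions are below $1/4$ and $Cr<\tau$. Then choose $\rho$ so that the two balls share more than half their volume. It follows that $\Theta(w_1)=\Theta'(w_2)$ for some $w_1,w_2\in(G\cap B(u_0,\tau))^N$. Their concatenation is the required word. ∎

Fix $\tau$ with $\bar B(u_0,\tau)\subset U$, and the corresponding $\rho$. Call the words in Lemma B.1 *blocks*. Let $\Omega_\rho$ be the set of endpoints $x_l$, $l\ge1$, of chains with
$$x_0\in K,\qquad|x_{i+1}-f^M(x_i)|<\rho,$$
and put $\Omega=\Omega_\rho$. This set is open and contains the $\rho$-neighbourhood of $K$. By Lemma B.1,
$$\text{every }y\in\Omega\text{ equals }f_w(x)\text{ for some }x\in K\text{ and some nonempty word }w\text{ in }G.\tag{2}$$
In particular $\Omega\subset\operatorname{int}\mathbb X$.

We use the following recurrence fact twice. Let $O$ be an open set meeting $K$, and let $O'\subset\mathbb S^{d-1}$ be open and nonempty. Then there are $x\in K$, infinitely many $T\in M\mathbb N$, and $\eta_T\in O'$ such that
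$$f^T(x)\in O,\qquad\tfrac1T\log|Df^T(x)^\top\eta_T|\to\lambda_1,\qquad\tfrac1T\log|\det Df^T(x)|\to\lambda_\Sigma.\tag{3}$$
Indeed, $\mu(O)>0$, so Poincaré recurrence applies to $f^M$ at a typical point of $O$. Since $O'$ contains a basis, $\eta_T$ can be chosen with $|Df^T(x)^\top\eta_T|\ge c\|Df^T(x)\|$.

A Hilbert-valued distribution $\Psi$ on $\Omega$ is *dominated* if, for every admissible pair $(F,A)$,
$$\|(\Psi\circ F)(\operatorname{div}v)\|\le A\|\Psi(\operatorname{div}v)\|\quad\text{for all }v\in C_c^\infty(\Omega\cap F^{-1}\Omega;\mathbb C^d).\tag{4}$$
In the setting of Theorem 3.1, the feature map is dominated. For real $v$, the function $\operatorname{div}v$ is a multiple of a difference of probability densities. For complex $v$, the squared norms of the real and imaginary parts add.

A *test operator* for $F$ has the form $\mathsf Bg=\mathsf B_0(\psi\nabla g)$. Here $\psi\in C_c^\infty(\Omega\cap F^{-1}\Omega)$ and $\mathsf B_0$ has some order $t-1$; we call $t$ the order of $\mathsf B$. Each Fourier coefficient of $\mathsf Bg$ has the form $g(\operatorname{div}v)$. Thus (4) and Parseval's identity give
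$$\|\mathsf B(\Psi\circ F)\|_0\le A\|\mathsf B\Psi\|_0.\tag{5}$$

### B.2 Dominated distributions are rough

**Lemma B.2.** *A dominated $\Psi$ that is $C^\infty$ on $\Omega$ is locally constant.*

*Proof.* Apply (4) to mollified derivatives of a point mass. This gives
$$\|\partial^\beta(\Psi\circ f_w)(x)\|\le L^{|w|}\|\partial^\beta\Psi(x)\|,\qquad|\beta|\ge1,\quad x\in\Omega\cap f_w^{-1}\Omega.\tag{6}$$
Suppose $\Psi$ is not locally constant. By (2) and (6), $D\Psi(y_0)\ne0$ for some $y_0\in K$. Choose $g=\operatorname{Re}\langle\Psi,e\rangle$ with $\eta_0=\nabla g(y_0)\ne0$. Scale $e$ so that $\hat f^{-M}(y_0,\eta_0)$ has a unit covector.

Take $\tau'\le\tau$ so small that blocks with letters in $B(u_0,\tau')$ satisfy $\sup|f_w-f^M|<\rho/2$. Call these blocks *small*. They preserve the compact set $\overline{\Omega_{\rho/2}}\subset\Omega$, which contains $B(x,\rho/2)$ for every $x\in K$.

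If $w$ consists of $l$ small blocks, then $g\circ f_w$ is uniformly bounded on these balls. By (6), its derivatives of order $r$ are at most $C_rL^{Ml}$ there. The Landau–Kolmogorov interpolation inequality gives
$$|\nabla(g\circ f_w)(x)|\le C_rL^{Ml/r}\qquad\text{for all }x\in K,\ r\ge1.\tag{7}$$

We now construct words that violate (7). Lemma B.1 with $\tau'$ has two consequences.

- There is a neighbourhood $O\times O'$ of $\hat f^{-M}(y_0,\eta_0)$ in $\mathbb X\times\mathbb S^{d-1}$, each point of which is sent to $(y_0,\eta_0)$ by a small block.
- There is $\sigma\in(0,1)$ such that each $(x',\xi')$ with $x'\in K$ and $\xi'\neq0$ is sent to $\hat f^M(x',\sigma\xi')$ by a small block. This holds for unit $\xi'$, and hence for all $\xi'$ by linearity.

Take $x$, $T=Ml$ and $\eta_T$ from (3), and put $\xi=Df^T(x)^\top\eta_T$. Then $l$ small blocks send $(x,\sigma^{-l}\xi)$ to $(f^Tx,\eta_T)$, and one more sends it to $(y_0,\eta_0)$. For the resulting word, the chain rule gives
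$$|\nabla(g\circ f_w)(x)|=\sigma^{-l}|\xi|=\sigma^{-l}e^{(\lambda_1+o(1))Ml}.$$
Since $\lambda_1\ge0$, this contradicts (7) once $L^{M/r}<1/\sigma$. ∎

### B.3 The defect measure

Let $\mathcal S=\mathbb T^d\times\mathbb S^{d-1}$, and let $\bar F$ be the map of $\mathcal S$ obtained from $\hat F$ by normalizing the covector. For $\alpha\in\mathbb R$ put
$$J_F(y,\eta)=\frac{|DF(x)^\top\eta|^{2\alpha}}{|\det DF(x)|},\qquad x=F^{-1}(y).$$
An *$\alpha$-measure* is a probability measure $\nu$ on $\Omega\times\mathbb S^{d-1}$ such that, for some open neighbourhood $\mathcal V$ of $K$,
$$\int_{\bar F(\mathcal A)}J_F\,d\nu\le A^2\,\nu(\mathcal A)\tag{8}$$
for all admissible $(F,A)$ and all Borel sets $\mathcal A\subset\mathcal V\times\mathbb S^{d-1}$.

**Lemma B.3.** *If an $\alpha$-measure exists, then $\gamma\ge(\alpha+d/2)\lambda_1-\frac12\lambda_\Sigma$.*

*Proof.* Pull a point of $\operatorname{supp}\nu$ back by a word from (2). By (8), the result is a point $z_0\in\operatorname{supp}\nu$ lying over $K$.

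Choose $\rho_1>0$ small. Let $z_*$ lie over $K$, and let $z\in B(\bar f^{-M}z_*,\rho_1)$ and $z'\in B(z_*,\rho_1)$. By Lemma B.1, some block satisfies $\bar f_w(z)=z'$. Over all blocks, the maps $\bar f_w^{-1}$ are uniformly Lipschitz and $J_{f_w}$ is bounded below. So (8) gives, for all sufficiently small $r$,
$$\nu(B(z',r))\le C\,\nu(B(z,Cr)).\tag{9}$$

Average (9) over $z$ with respect to volume. Fubini's theorem gives $\nu(B(z',r))\le Cr^{2d-1}$. Hence $\nu$ has a bounded density on the $\rho_1$-neighbourhood of $K\times\mathbb S^{d-1}$.

Next take $z_*=z_0$ and average (9) over $z'$. This gives
$$\nu(B(z,Cr))\ge c\,r^{2d-1}\,\nu(B(z_0,\rho_1/2)),$$
and the last factor is positive. So the density is bounded below on an open product set $O\times O'$, with $O$ meeting $K$.

Take $x,T,\eta=\eta_T$ from (3), and put $F=f^T$. For an invertible matrix $Y$, the map $\xi\mapsto Y\xi/|Y\xi|$ of the sphere has Jacobian $|\det Y|/|Y\xi|^d$. Apply this with $Y=DF(x)^{-\top}$ and multiply by the Jacobian of $F$. It follows that $\bar F$ has Jacobian $|DF(x)^\top\eta|^d$ at $\bar F^{-1}(Fx,\eta)$.

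Let $\mathcal A$ shrink to this point in (8), and use the two density bounds. We obtain
$$C_\gamma^2e^{2\gamma T}\ge c\,\frac{|Df^T(x)^\top\eta_T|^{2\alpha+d}}{|\det Df^T(x)|},$$
with $c>0$ independent of $T$. The claim follows from (3). ∎

To construct $\alpha$-measures we use the weights
$$W_j(\xi)=\langle\xi\rangle^{\alpha+\delta_j}\langle\xi/R_j\rangle^{-2\delta_j},\qquad0\le\delta_j\le\tfrac14,\quad\delta_j\to0,\quad R_j\ge1.$$

**Lemma B.4.** *Let $\chi\in C_c^\infty(\Omega)$ be a cutoff equal to $1$ on an open neighbourhood $\mathcal V$ of $K$. Let $\Psi_j$ be Hilbert-valued distributions with*
$$\|\operatorname{Op}(W_j)(\chi\Psi_j)\|_0=1,\qquad\Psi_j\to0\ \text{ in }H^{\alpha-1/2}_{\mathrm{loc}}(\Omega).$$
*Assume one of the following:*

*(a) every $\Psi_j$ is dominated;*

*(b) $\delta_j=0$, and (5) holds for $\Psi_j$ up to an error $o(1)$, for each admissible pair and each fixed test operator of order $\alpha$.*

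*Then an $\alpha$-measure exists.*

*Proof.* Put $v_j=\operatorname{Op}(W_j)(\chi\Psi_j)$. The weights are bounded in $S^{\alpha+1/4}$, so $\|v_j\|_{-1}\to0$. Write $\approx$ for equality up to terms tending to zero in $L^2$. The remainders from (T1) that involve $W_j$ have order $\alpha-3/4$, uniformly in $j$. They are therefore negligible on localizations of $\Psi_j$ and $\Psi_j\circ F$.

*Construction.* Regard $a\in C^\infty(\mathcal S)$ as a symbol by extending it homogeneously with degree zero and cutting it off near $\xi=0$. For $a\ge0$ and $\delta>0$, (T1) gives
$$\langle\operatorname{Op}(a)v_j,v_j\rangle+\delta=\|\operatorname{Op}(\sqrt{a+\delta})v_j\|_0^2+o(1).$$
Applying this also to $\sup a-a$, we see that all limit points of $\langle\operatorname{Op}(a)v_j,v_j\rangle$ lie in $[0,\sup a]$. Diagonal extraction and the Riesz representation theorem give a subsequence and a probability measure $\nu$ with
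$$\|\operatorname{Op}(a)v_j\|_0^2\to\int|a|^2d\nu\qquad\text{for all }a\in C^\infty(\mathcal S).$$
If $a\chi=0$, then $\operatorname{Op}(a)v_j\approx0$. So $\nu$ is carried by $\operatorname{supp}\chi\times\mathbb S^{d-1}$.

*The inequality.* Fix an admissible $(F,A)$ and $a\in C_c^\infty(\mathcal V\times\mathbb S^{d-1})$. Choose a cutoff $\psi_0\in C_c^\infty(\mathcal V)$ with $a\psi_0=a$, and put $\psi=\psi_0\cdot(\chi\circ F)$. Consider the test operators
$$\mathsf B_jg=\operatorname{Op}(aW_j)\,\Delta^{-1}\operatorname{div}(\psi\nabla g).$$
The operator $\Delta^{-1}\operatorname{div}(\psi\nabla\,\cdot)$ differs from multiplication by $\psi$ by an operator of order $-1$. Since $\psi\chi=\psi$, we get $\mathsf B_j\Psi_j\approx\operatorname{Op}(a\psi)v_j$. Therefore
$$\lim_j\|\mathsf B_j\Psi_j\|_0^2\le\int|a|^2d\nu.\tag{10}$$

By the change-of-variables rule in (T1),
$$\mathsf B_j(\Psi_j\circ F)\approx\operatorname{Op}(aW_j)\mathcal K_F(\chi\Psi_j)\approx\mathcal K_F\operatorname{Op}(b_j)v_j,$$
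where
$$b_j(y,\eta)=a(\hat F^{-1}(y,\eta))\,\frac{W_j(DF(x)^\top\eta)}{W_j(\eta)},\qquad x=F^{-1}y.$$

Write $W_j=\langle\xi\rangle^\alpha e^{\delta_j\ell_j}$, with $\ell_j=\log\langle\xi\rangle-2\log\langle\xi/R_j\rangle$. The differences $\ell_j(DF^\top\eta)-\ell_j(\eta)$ are uniformly bounded. Also $|\partial^\beta\ell_j|\le C_\beta\langle\xi\rangle^{-|\beta|}$ for $|\beta|\ge1$, uniformly in $R_j$. So these differences are bounded in $S^0$.

Since $\delta_j\to0$, the symbols $b_j$ converge in $S^0$. Up to a symbol of order $-1$, the limit is the homogeneous extension of $(a\circ\bar F^{-1})|DF^\top\eta|^\alpha$ from $|\eta|=1$. Changing variables in the $L^2$ norm contributes the factor $|\det DF|^{-1}$. Thus
$$\lim_j\|\mathsf B_j(\Psi_j\circ F)\|_0^2=\int|a\circ\bar F^{-1}|^2J_F\,d\nu.$$

Under (a) or (b), this is at most $A^2$ times the limit in (10). Note that in case (b) the operator $\mathsf B_j$ does not depend on $j$. Squares of smooth functions approximate all nonnegative continuous functions with compact support, so (8) follows. ∎

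**Proposition B.5.** *If some dominated $\Psi\in H^{\alpha_0}_{\mathrm{loc}}(\Omega)$ is not locally constant, then*
$$\gamma\ge(\alpha_0+d/2)\lambda_1-\tfrac12\lambda_\Sigma.\tag{11}$$

*Proof.* By Lemma B.2 and Sobolev embedding, $\alpha_*=\sup\{t:\Psi\in H^t_{\mathrm{loc}}(\Omega)\}$ is finite. Choose a cutoff $\chi\in C_c^\infty(\Omega)$, equal to $1$ near $K$, such that
$$\alpha:=\sup\{t:\chi\Psi\in H^t\}<\alpha_*+\tfrac12.$$
Then $\alpha\ge\alpha_0$ and $\Psi\in H^{\alpha-1/2}_{\mathrm{loc}}(\Omega)$.

Let $\delta_j=1/(4j)$. The number $\kappa_j=\|\operatorname{Op}(W_j)(\chi\Psi)\|_0$ is finite because $\chi\Psi\in H^{\alpha-\delta_j}$. It tends to infinity with $R_j$ because $\chi\Psi\notin H^{\alpha+\delta_j}$. Choose $R_j$ so that $\kappa_j\ge j$.

Lemma B.4(a) applies to $\Psi/\kappa_j$. Lemma B.3 and $\lambda_1\ge0$ then give (11). ∎

*Proof of Theorem 3.1(i).* The feature map is dominated, bounded and injective. Apply Proposition B.5 with $\alpha_0=0$. Take the supremum over $\mu$, and let $\gamma$ decrease to $\Lambda(k,f)$. ∎

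### B.4 Small noise

*Proof of Theorem 3.3(i).* Fix $\alpha_0<-\theta$. It suffices to prove (11) for every such $\alpha_0$.

*Normalization.* Let $\Phi_j$ be the feature map of $k_j$. Fix a cutoff $\chi_0\in C_c^\infty(\Omega)$ equal to $1$ near $K$, and put $\kappa_j=\|\chi_0\nabla\Phi_j\|_{\alpha_0-1}$. The comparison with $k_0$ and Parseval's identity give $\kappa_j\ge\kappa_0>0$.

On the $i$th component of $\Omega$, define $\Psi_j=(\Phi_j-\Phi_j(\pi_i))/\kappa_j$, with $\pi_i$ as in (T2). Then
$$\|\chi_0\nabla\Psi_j\|_{\alpha_0-1}=1,\qquad\Psi_j(\pi_i)=0,\qquad\sup_\Omega\|\Psi_j\|\le C\varepsilon_j^{-\theta}.$$

*Removing the noise.* Let $(F,A)$ be admissible, and let $P$ be the corresponding product of noisy transition operators. Each factor is a composition operator times the Fourier multiplier $\mathbb Ee^{i\varepsilon_j\xi\cdot Z}$. With $b=\min(1,|\alpha_0|)$, this multiplier differs from $1$ by at most $C(\varepsilon_j|\xi|)^b$. Telescoping and interpolation give
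$$\|(P-\mathcal K_F)g\|_{\alpha_0}\le C\varepsilon_j^b\|g\|_{\alpha_0+b}\le C\|g\|_{\alpha_0}^{1-\vartheta}\big(\varepsilon_j^{|\alpha_0|}\|g\|_0\big)^\vartheta,\qquad\vartheta=\frac b{|\alpha_0|}.\tag{12}$$

Let $\mathsf B=\mathsf B_0\psi\nabla$ be a test operator for $F$ of order $\alpha_0$. As in (5), we have $\|\mathsf BP\Phi_j\|_0\le A\|\mathsf B\Phi_j\|_0$ for large $j$. Choose a cutoff $\chi'\in C_c^\infty(\Omega)$ equal to $1$ near $F(\operatorname{supp}\psi)$.

The noisy endpoint is farther than any fixed distance from $F(x)$ with probability $O(\varepsilon_j^r)$, for every $r$. Hence, near $\operatorname{supp}\psi$, the function $P\Phi_j/\kappa_j$ equals $P(\chi'\Psi_j)$ plus a locally constant function, up to a uniform error $O(\varepsilon_j^r)$ for every $r$. The operator $\mathsf B$ annihilates locally constant functions. Applying (12) to $g=\chi'\Psi_j$ therefore gives
$$\|\mathsf B(\Psi_j\circ F)\|_0\le A\|\mathsf B\Psi_j\|_0+C\varepsilon_j^{c}\big(1+\|\chi'\Psi_j\|_{\alpha_0}\big),\tag{13}$$
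where $c=\vartheta(|\alpha_0|-\theta)>0$.

*Local boundedness.* Suppose $\Psi_j=O(\varepsilon_j^{-p})$ in $H^{\alpha_0}_{\mathrm{loc}}(\Omega)$ for some $p\ge0$. This holds for $p=\theta$.

Given $y\in\Omega$, write $y=f_w(x)$ as in (2). Use (13) with $F=f_w$ and $\mathsf B=\operatorname{Op}(\langle\xi\rangle^{\alpha_0-1})\psi\nabla$, where $\psi=1$ near $x$ and $\psi\chi_0=\psi$. Then $\|\mathsf B\Psi_j\|_0\le C$. So $\nabla\Psi_j$ is $O(1+\varepsilon_j^{c-p})$ in $H^{\alpha_0-1}$ near $y$.

By a partition of unity and (T2), we may replace $p$ by $\max(p-c,0)$. After finitely many repetitions, $\Psi_j$ is bounded in $H^{\alpha_0}_{\mathrm{loc}}(\Omega)$. In particular, the error in (13) tends to zero.

*Passing to the limit.* By equicontinuity and diagonal extraction, we may assume that $\langle\Psi_j(\varphi),\Psi_j(\varphi')\rangle$ converges for all test functions $\varphi,\varphi'$. The limit is the Gram form of a Hilbert-valued distribution $\Psi$. By Fatou's lemma, $\Psi\in H^{\alpha_0}_{\mathrm{loc}}(\Omega)$. Using (13) with rank-one test operators shows that $\Psi$ is dominated.

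If $\Psi\ne0$, it is not locally constant, since $\Psi(\pi_i)=0$ for all $i$. Then Proposition B.5 gives (11).

If $\Psi=0$, each Fourier coefficient of each localization of $\Psi_j$ tends to zero. Together with the local bound, this gives $\Psi_j\to0$ in $H^{\alpha_0-1/2}_{\mathrm{loc}}(\Omega)$. Take a cutoff $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\operatorname{supp}\chi_0$. The normalization shows that $\|\chi\Psi_j\|_{\alpha_0}$ is bounded below. Divide by this norm and apply Lemma B.4(b) with $\alpha=\alpha_0$. Lemma B.3 again gives (11). ∎

## Appendix C. Construction of the kernels

Fix $f=f_{u_0}$, $s>0$, and numbers $\Gamma_s(f)<\gamma_0<\gamma_1<\gamma$. For $t>0$ and an invariant measure $\mu$, put
$$j_t(F)=\|DF\|^t|\det DF|^{-1/2},\qquad h_t(\mu)=\inf_T\tfrac1T\int\log j_t(f^T)\,d\mu.$$
The function $h_t$ is upper semicontinuous. It equals the average of $t\lambda_1-\frac12\lambda_\Sigma$ over the ergodic components of $\mu$.

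### C.1 The function space

Only finitely many sinks in $\mathbb X$ have $h_s>\gamma_0$. Otherwise, distinct such sinks would converge weakly to an invariant measure $\mu$ with $h_s(\mu)\ge\gamma_0$. The basin of each sink is open and contains no other periodic orbit, so it has $\mu$-measure zero. There are only countably many sinks. Hence almost every ergodic component of $\mu$ has $\lambda_1\ge0$, which gives the contradiction $h_s(\mu)\le\Gamma_s(f)$.

Let $Q$ be the union of these finitely many sinks. Choose $r>\max(s,d/2)$ so large that $h_r<0$ on each of them. Choose compact neighbourhoods $\mathbb X_1$ of $\mathbb X$ and $Q_1\subset\mathbb X$ of $Q$ with
$$f(\mathbb X_1)\subset\operatorname{int}\mathbb X,\qquad f(Q_1)\subset\operatorname{int}Q_1,\qquad\bigcap_{t\ge0}f^t(Q_1)=Q.$$
Let $\chi_1$ be a cutoff supported in $\mathbb X_1$ and equal to $1$ on $\mathbb X$. Let $\chi_2$ be a cutoff supported in $Q_1$ and equal to $1$ near $f(Q_1)$. If $Q$ is empty, take $Q_1=\emptyset$ and $\chi_2=0$.

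Let $\mathcal H$ be the Hilbert space obtained from smooth functions, modulo null elements, by completion under
$$\|g\|_*^2=\|\chi_1g\|_s^2+\|\chi_2g\|_r^2.$$
Since $\chi_2=\chi_2\chi_1$, the quantity $\|\chi_1g\|_0$ is a norm on $\mathcal H$. The unit ball of $\mathcal H$ is totally bounded for this norm.

**Lemma C.1.** *The operator $\mathcal K_f$ is bounded on $\mathcal H$, with spectral radius at most $e^{\gamma_1}$.*

*Proof.* Boundedness follows from $\chi_i\mathcal K_fg=\chi_i\mathcal K_f(\chi_ig)$ for $i=1,2$.

For smooth $\psi$, $t>0$ and $\delta>0$, we have
$$\|\psi\mathcal K_Fg\|_t\le\big(\sup|\psi|\,j_t(F)+\delta\big)\|g\|_t+C\|g\|_0.\tag{14}$$
Indeed, by (T1) and a change of variables, the left side equals $\|\operatorname{Op}(b)v\|_0$ up to lower-order terms. Here $v=\operatorname{Op}(\langle\xi\rangle^t)g$, and $b$ is a homogeneous symbol with $\sup|b|\le\sup|\psi|j_t(F)$. Applying (T1) to the square root of $(\sup|b|+\delta/2)^2-|b|^2$ bounds this by $(\sup|b|+\delta/2)\|v\|_0+C\|v\|_{-1/2}$. Interpolation of the lower-order terms gives (14).

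For $F=f^T$, write
$$\chi_1\mathcal K_Fg=\chi_1(1-\chi_2\circ F)\,\mathcal K_F(\chi_1g)+\chi_1\mathcal K_F(\chi_2g),\qquad\chi_2\mathcal K_Fg=\chi_2\mathcal K_F(\chi_2g).$$
We bound the three terms in turn.

1. Where the weight of the first term is nonzero, the points $x,\dots,f^{T-1}x$ all lie in the compact set $\mathbb X_1\setminus\operatorname{int}Q_1$. Apply (T3) on $\mathbb X_1$, with $\phi_T=\log j_s(f^T)$ on such orbit segments and $\phi_T=-\infty$ elsewhere. Every ergodic measure carried by this compact set has $h_s\le\gamma_0$. So the supremum in (14) is at most $e^{\gamma_1T}$ for large $T$.
2. The second term has $H^s$ norm at most $C_T\|\chi_2g\|_s$. Since $r>s$, this is at most $\|\chi_2g\|_r+C_T'\|\chi_2g\|_0$.
3. By (T3), $j_r(f^T)\le1$ on $Q_1$ for large $T$. So (14) with $t=r$ bounds the third term.

Together these give
$$\|\mathcal K_f^Tg\|_*\le Ce^{\gamma_1T}\|g\|_*+C_T\|\chi_1g\|_0.$$
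By (T4), the essential spectral radius is at most $e^{\gamma_1}$.

Suppose the spectral radius $\varrho$ were larger. The spectral projection $\Pi$ for the eigenvalues of modulus $\varrho$ would then be nonzero and of finite rank. Choose a smooth $g$ with $\Pi g\ne0$. Norms on the range of $\Pi$ are equivalent, and the rest of the spectrum has smaller radius. Hence $\|\chi_1(g\circ f^T)\|_0^{1/T}\to\varrho>1$. This is impossible, because $g$ is bounded. ∎

### C.2 Perturbations

For all $F_1$ in some $C^\infty$ neighbourhood of $f$, the identities $\chi_i\mathcal K_{F_1}g=\chi_i\mathcal K_{F_1}(\chi_ig)$ still hold, and $\|\mathcal K_{F_1}\|\le C_0$ on $\mathcal H$. By Lemma C.1, we can fix $T_0$ with $C_0\|\mathcal K_f^{T_0-1}\|\le\frac12e^{\gamma T_0}$.

Let $F$ be a composition of $T_0$ maps sufficiently close to $f$. Then $F=f^{T_0-1}\circ F_1$, with $F_1$ in that neighbourhood. Thus
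$$\|\mathcal K_F\|\le\tfrac12e^{\gamma T_0}.\tag{15}$$

*Proof of Theorem 3.1(ii).* Choose $s>d/2$ with $\Gamma_s(f)<\gamma$. By Sobolev embedding, the restrictions of the real elements of $\mathcal H$ to $\mathbb X$ form a reproducing kernel Hilbert space with a continuous kernel $k$, and
$$\operatorname{MMD}_k(p,q)=\sup_{\|g\|_*\le1}\Big|\int g\,d(p-q)\Big|.$$
The space contains all smooth functions, so $k$ is characteristic. Also $E_k(F)\le\|\mathcal K_F\|$. Split a word into pieces of length $T_0$ and a remainder, and apply (15). ∎

*Proof of Theorem 3.3(ii).* Take $s=d/2-\theta$ if $\theta>0$. If $\theta=0$, take $s>d/2$ with $\Gamma_s(f)<\gamma$.

Split the density of $\varepsilon Z$ with a smooth cutoff at a small fixed radius. For $u$ near $u_0$, the inner part of $P_{u,\varepsilon}$ is an average, of mass at most one, of operators $\mathcal K_F$ with $F$ near $f$. For small $\varepsilon$, the outer part is present only when $\mathbb X=\mathbb T^d$. Its convolution kernel tends to zero with all derivatives, so its norm on $\mathcal H$ tends to zero.

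By (15), $\|P_{u,\varepsilon}^{T_0}\|\le e^{\gamma T_0}$ for small $\varepsilon$. Hence
$$\|P_{u,\varepsilon}^Tg\|_*\le Ce^{\gamma T}\|g\|_*$$
for all $T$, all $u$ near $u_0$ and all small $\varepsilon$.

Let $k_\varepsilon$ be the kernel on $\mathbb X$ associated with the norm
$$\|g\|_{*,\varepsilon}^2=\|g\|_*^2+\varepsilon^{2(r-s)}\|\chi_1g\|_r^2.$$
The Fourier transform of the noise density is a Schwartz function. Therefore
$$\varepsilon^{r-s}\|\chi_1P_{u,\varepsilon}g\|_r\le C\|\chi_1g\|_s.$$
Using this in the last step gives $E_{k_\varepsilon}(P_{u,\varepsilon}^T)\le Ce^{\gamma T}$.

It remains to check the cost. We have $\|g\|_{*,\varepsilon}\le C\|g\|_r$, so the MMD of $k_\varepsilon$ dominates that of a fixed characteristic Sobolev kernel. By the Cauchy–Schwarz inequality,
$$k_\varepsilon(x,x)\le C\sum_{\xi\in\mathbb Z^d}\frac1{\langle\xi\rangle^{2s}+\varepsilon^{2(r-s)}\langle\xi\rangle^{2r}}\le C\varepsilon^{-2\theta},$$
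where the last bound follows by splitting the sum at $|\xi|=1/\varepsilon$. ∎

## Appendix D. Proofs of the consequences

*Proof of Corollary 3.2.* By Theorem 3.1(ii) and the Lindelöf property, applied for each rational $\gamma$, there are countably many kernels $k^{(i)}$ with $\inf_i\Lambda(k^{(i)},f_u)\le\Gamma(f_u)$ for all $u$. By (i), equality holds almost everywhere.

Amplification factors are determined by countably many pairs of finitely supported measures. So $\Gamma(f_u)$ agrees almost everywhere with a Borel function, and $\Lambda(k_{\mathcal D},f_u)$ is jointly measurable.

For each fixed $\mathcal D$, the parameters violating the bound form a null set. By Fubini's theorem, for almost every $u$ the violating data form a null set for the dominating measure, and hence for $Q_u$. ∎

*Proof of Corollary 4.1.* Every ergodic measure has $\lambda_\Sigma<0$. So $\Gamma=0$ exactly when every ergodic measure has $\lambda_1<0$.

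In that case, the function $\mu\mapsto\inf_T\frac1T\int\log\|Df_u^T\|\,d\mu$ is negative on all invariant measures. It is upper semicontinuous, so its maximum is attained and is negative. By (T3), $\sup_{\mathbb X}\|Df_u^T\|<1$ for large $T$. Conversely, this inequality forces $\lambda_1<0$ for every ergodic measure. ∎

*Proof of Proposition 4.2.* Prefixing a word by $u$ increases its length by one, which proves the first claim.

For the second, let $S_w=\int\Phi\circ f_w\,d(\hat p_n-p)$, and let $w,w'$ have length $T$. By Hoeffding's inequality in Hilbert space [22], $\|S_w-S_{w'}\|$ is sub-Gaussian with scale
$$Cn^{-1/2}\min\big(1,C^T|w-w'|\big).$$
At radius $r<1$, the metric $\min(1,C^T|w-w'|)$ on $U_0^T$ has entropy at most $CT(T+\log(1/r))$. Dudley's entropy bound gives
$$\mathbb E\sup_{|w|=T}\|S_w\|\le C(T+1)\,n^{-1/2}.$$
Multiply by $e^{-\delta T}$ and sum over $T\ge0$. ∎
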